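# On Private and Robust Online Convex Optimization: One Formula for Every Loss Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhou, Tao and Wang showed that privacy and Huber contamination contribute separate terms to the regret of stochastic multi-armed bandits. We prove a result of this kind for all of online convex optimization against adaptive adversaries. Fix any class of convex losses in dimension $d$, and let $V_n$ be its ordinary minimax regret over $n$ rounds. Under pure $\epsilon$-differential privacy, contamination level $\alpha$ and a bounded $k$-th moment, the minimax regret over $T$ rounds is

$$\frac{V_{\epsilon T}}{\epsilon}+T\alpha^{1-1/k},$$

up to factors polynomial in $d$ and $\log T$ and a nondegeneracy constant. For bounded losses, nondegeneracy only means that the losses have no common minimizer. In particular, every convex problem with polylogarithmic regret keeps polylogarithmic regret under privacy. The main tool is a private version of Vovk's aggregating algorithm for arbitrary bounded convex losses.

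## 1 Introduction

An agent that learns from its users must protect their data, and must cope with heavy tails and outliers. Wu, Zhou, Tao and Wang [WZTW23] studied these demands together for stochastic bandits with $K$ arms. They proved the lower bound

$$\sqrt{KT}+(K/\epsilon)^{1-1/k}T^{1/k}+T\alpha^{1-1/k},$$

and nearly matched it by truncating rewards and adding Laplace noise.

Their motivating application is portfolio selection. There, decisions range over a continuum and the market may react to them. The non-private regret in log-wealth is logarithmic [Cov91], so there is no $\sqrt T$ term to absorb the cost of noise. Other convex problems have other rates, which come from curvature of the losses, curvature of the domain, or restrictions on the adversary. Private algorithms have been designed for such problems one class at a time. This leads to the question of this paper:

> *Does the non-private regret of a convex problem determine its private and robust regret?*

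**Our contributions.** It does, for full-information feedback and an adversary that sees the learner's decisions.

**(i)** For every class, each private learner has regret $\Omega(V_{\epsilon T}/\epsilon)$, up to rounding (Section 4). The proof turns a private learner into a non-private learner for a shorter game.

**(ii)** For every class, a meta-algorithm (Section 5) has regret

$$O\big(A\,V_{\lceil T/A\rceil}+A^{1-1/k}T^{1/k}+T\alpha^{1-1/k}\big),\qquad A=\tilde O(d^3/\epsilon),$$

when $T\ge A$. For nondegenerate classes this matches the lower bound up to $\mathrm{poly}(d,\log T)$. Privacy therefore rescales time: a rate $T^a$ becomes $T^a/\epsilon^{1-a}$. The contamination term contains no factor of $d$, $\log T$ or $1/\epsilon$.

**(iii)** Its sub-routine is a private aggregating algorithm with regret $\tilde O(d^3/\epsilon)$ in mix loss (Section 6). It needs no smoothness, curvature or Lipschitz assumption. It also gives polylogarithmic private regret for unbounded exp-concave losses and for forecasting with log-concave likelihoods.

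We do not determine the best power of $d$. All proofs are in the appendix.

## 2 Related Work

**Private online learning.** Tree aggregation [DNPR10, CSS11] underlies algorithms for Lipschitz and strongly convex losses [JKT12, TS13, KMS+21]. For strongly convex losses, [TS13] obtains polylogarithmic regret. Realizable and small-loss problems are treated in [AFKT23b, LY26]. Privacy can be much cheaper against oblivious adversaries [AS17, AKLT24, Few26], and [AFKT23a] separates the two kinds of adversary. We know of no earlier characterization for an arbitrary class of convex losses.

Adaptive adversaries can exploit privacy noise. This is familiar from private prediction markets [CPV16], where [FW18] controls it with transaction fees.

**Robustness and privacy.** We take the contamination model, the clean regret and the truncation of outliers from [WZTW23]. Non-private online learning with outliers is studied in [CKMY21, vESKK21]. General reductions between privacy and robustness are known for estimation [GH22, HKMN23].

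**Aggregation.** The mix loss and substitution functions come from Vovk's aggregating algorithm [Vov98]. Our Lemma 2 is a quantitative form of the link between mixability and stochastic fast-rate conditions in [vEGM+15]. We also use the volume argument of [BK99], centroids estimated from samples [BV04], and the idea of restarting once regret is nonpositive [LWZ18, ZAK22].

## 3 Preliminary

### 3.1 Private and Robust Online Convex Optimization

Let $\mathcal K\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\mathcal F$ be a class of continuous convex functions on $\mathcal K$ that contains the zero function. Constants do not affect regret, so we normalize $\min\ell=0$ and write $\|\ell\|=\max\ell$. Put $\mathcal F_M=\{\ell\in\mathcal F:\|\ell\|\le M\}$. Throughout, $T\ge2$, $\epsilon\in(0,1]$, $\alpha\in[0,1]$ and $k\in(1,\infty]$. Classes and strategies are assumed measurable.

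**Definition 1 (Heavy-tailed losses with Huber contamination).** In round $t$ the learner announces $\theta_t\in\mathcal K$. Having seen $\theta_t$ and the past, the adversary chooses a clean loss $\ell_t\in\mathcal F$ and an arbitrary outlier. An independent coin decides the observation $\tilde\ell_t$: it is the outlier with probability $\alpha$, and $\ell_t$ otherwise. The adversary is *admissible* for the learner if

$$\mathbb E\sum_{t\le T}\|\ell_t\|^k\le T.$$

For $k=\infty$ we instead require $\|\ell_t\|\le1$, and read $1/k$ and $\|\ell\|^k$ as $0$.

A *strategy* is a sequence of maps $\phi_t$ that produce the observations $\tilde\ell_t=\phi_t(\theta_1,\dots,\theta_t)$. We use the adaptive form of privacy, as in [AFKT23a], with observations also allowed to depend on the current decision. Constant maps give the usual notion of neighboring sequences.

**Definition 2 (Differential privacy).** A learner is $\epsilon$-DP if changing one map $\phi_t$ changes the probability of every event about $(\theta_1,\dots,\theta_T)$ by a factor of at most $e^\epsilon$.

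### 3.2 Regrets

**Definition 3 (Clean and minimax regret).** The clean regret is

$$\mathbb E\Big[\sum_{t\le T}\ell_t(\theta_t)-\min_{u\in\mathcal K}\sum_{t\le T}\ell_t(u)\Big].$$

Let $\mathcal R^{\rm minimax}_{\epsilon,\alpha,k}$ be its infimum over $\epsilon$-DP learners of its supremum over admissible adversaries. Let $V_n$ be the same quantity for horizon $n$, with $\alpha=0$ and no privacy constraint.

Padding with zero losses shows that $V_n$ is nonnegative and nondecreasing. Define the one-round value

$$\Delta(M)=\inf_{\theta\in\mathcal K}\ \sup_{\ell\in\mathcal F_M}\ell(\theta).$$

We call $\mathcal F$ *nondegenerate with constant* $\Delta_0\in(0,1]$ if $\Delta(M)\ge\Delta_0M$ for all $M\ge1$. When $k=\infty$, only $M=1$ is required, and by compactness this holds whenever $\mathcal F_1$ has no common minimizer. For finite $k$, it holds whenever $\mathcal F$ is closed under positive scaling and has no common minimizer.

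## 4 Lower Bound

**Theorem 1.** Let $B=\lceil1/\epsilon\rceil\le T$. For every class $\mathcal F$,

$$\mathcal R^{\rm minimax}_{\epsilon,\alpha,k}\ \ge\ \max\left\{\frac Be\,V_{\lfloor T/B\rfloor},\ \ \frac{\alpha T\,\Delta(\alpha^{-1/k})}{2(d+1)^2}\right\},$$

where the second term is $0$ if $\alpha=0$. Moreover, $V_n\ge\Delta(n^{1/k})$.

The first term has the same form as the regret under feedback delayed by $B$ rounds [WO02]. The delay bound repeats each loss $B$ times. That does not suffice here, because a private learner can react slightly to the repeated loss and profit from it. Our adversary removes this profit by rejection sampling.

For nondegenerate classes, Theorem 1 includes the terms $\epsilon^{-(1-1/k)}T^{1/k}$ and $T\alpha^{1-1/k}$ that [WZTW23] found for bandits.

## 5 Our Approach: A Meta-Algorithm

For a probability measure $p$ on $\mathcal K$, the *mix loss* is

$$\mathrm{mix}(p,f)=-\log\int e^{-f}\,dp.$$

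Every class is approximately mixable, at a rate set by its own minimax regret.

**Lemma 2 (Substitution).** Let $n\ge1$ and $M\ge1$, with $M=1$ if $k=\infty$. Put $\eta=1/(150(V_n+M))$. For every finitely supported $p$ there is a point $\theta(p)\in\mathcal K$ such that

$$\eta\,\ell(\theta(p))\le\mathrm{mix}(p,\eta\ell)+\frac{1+\|\ell\|^k}{n}\qquad\text{for all }\ell\in\mathcal F_M .$$

The map $p\mapsto\theta(p)$ does not depend on the data. It therefore suffices to publish distributions privately with small regret in mix loss. The sub-routine `PAA` of Section 6 does this, with expected regret at most $A$ (Theorem 4).

**Algorithm 1: Private and robust aggregation**

Set $n=\lceil T/A\rceil$ and $M=\min\{n,1/\alpha\}^{1/k}$, and take $\eta$ from Lemma 2. In each round $t$:

1. Receive $p_t$ from `PAA` and play $\theta_t=\theta(p_t)$.
2. Set $\bar\ell_t=\tilde\ell_t$ if $\tilde\ell_t\in\mathcal F_M$, and $\bar\ell_t=0$ otherwise.
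3. Give $f_t=\eta\bar\ell_t$ to `PAA`.

## 6 Upper Bounds

We use the following parameters, whose constants are not optimized:

$$L=\lceil\log_2(dT)\rceil+10,\qquad \zeta=\frac{64dL^4}{\epsilon},\qquad \kappa=\frac1{400L},\qquad \sigma=2400L^3\zeta,$$

$$r=\frac1{256},\qquad \beta=10^{-8},\qquad c_0=\frac{3r\beta}{256},\qquad m=\Big\lceil\frac{d\log T+1}{c_0}\Big\rceil,$$

$$N=C_0dL^3,\qquad h=\frac{C_1d^2L^7}{\epsilon},\qquad \gamma=\frac\beta h .$$

The absolute constant $C_0$ comes from Lemma 9. The absolute constant $C_1$ is large enough that

$$h\ge d\sigma/r\qquad\text{and}\qquad 2\gamma mN\le\epsilon/2. \tag{1}$$

### 6.1 Truncation at All Scales

Given vectors $g_t$, the non-private choice $z_t=\sum_{s<t}g_s$ satisfies

$$\sum_t\langle z_t,g_t\rangle=\tfrac12\Big\|\sum_tg_t\Big\|^2-\tfrac12\sum_t\|g_t\|^2.$$

Fast rates rely on the last term being quadratic in $g_t$. Noise of a fixed size in $z_t$ adds an error that is linear in $\|g_t\|$, and an adaptive adversary can exploit it with many tiny vectors. We avoid this by truncating at many thresholds at once.

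For $j=0,\dots,L$ and an interval $I$ of rounds, put

$$h_j=2^{-j}h,\qquad M_j=\kappa h_j/\zeta,\qquad g_t^j=g_t\mathbf 1\{\|g_t\|\le M_j\},\qquad S^j(I)=\sum_{t\in I}g^j_t.$$

The algorithm has an estimate $\hat S^j(I)$ for each past interval, with $\hat S^j(\emptyset)=0$. Call the estimates *accurate* if $\|\hat S^j(I)-S^j(I)\|\le\kappa h_j$ for all $j$ and $I$.

**Algorithm 2: Multiscale truncation**

Initialize $\tau_0,\dots,\tau_L$ to the round before the start. In each round $t$:

1. Output $z_t=\sum_{j=0}^{L-1}(j+1)\,\hat S^j\big((\tau_j,\tau_{j+1}]\big)$ and receive $g_t$.
2. Find the smallest $j$, if any, with $\|\hat S^j((\tau_j,t])\|\ge h_j$. Set $\tau_i=t$ for all $i\ge j$. If $j=0$, stop.

**Lemma 3.** Suppose $\|g_t\|\le1$. Then $\|z_t\|\le4h$ always. If the estimates are accurate, then at the end of every round the sum $S=\sum_tg_t$ of the vectors received so far satisfies $\|S\|\le2h$ and

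$$\sum_t\langle z_t,g_t\rangle\ \ge\ \frac12\|S\|^2-\sigma\sum_t\|g_t\|^2-\frac{h^2}{32}.$$

If in addition the algorithm has just stopped, then $\|S\|\ge h/2$.

Finer levels have larger weights and are reset more often. This earns a surplus at each level, which pays for the noise at the level above.

### 6.2 A Private Aggregating Algorithm

`PAA` runs in *phases* of $m$ *epochs* each, and forgets all losses at the end of a phase. Let $\Lambda$ denote the sum of the losses seen so far in the current phase.

**Algorithm 3: One epoch of `PAA`**

1. Draw $N$ independent points from the density $\mu\propto e^{-\gamma\Lambda}$ on $\mathcal K$. This is the exponential mechanism [MT07]. Let $\hat c$ and $\hat\Sigma$ be their mean and covariance.
2. Use the coordinates $x=20\,\hat\Sigma^{-1/2}(\theta-\hat c)$ for this epoch. If they are undefined or their unit ball is not inside $\mathcal K$, use fixed coordinates whose unit ball is. Start a new copy of Algorithm 2.
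3. In each round $t$:
   - Put $w_t=rz_t/(4h)$. Publish the uniform distribution $p_t$ on the $2d$ points $w_t\pm re_i$.
   - Receive $f_t$. Let $-g_t$ be its shortest subgradient at $x=0$, and give $g_t$ to Algorithm 2.
   - Put $D_t(x)=f_t(x)-f_t(0)+\langle g_t,x\rangle$ and $\rho_t=\max_{i,\pm}D_t\big((w_t\pm re_i)/(2r)\big)$.
   - End the epoch if Algorithm 2 stops, or if the estimate of $\gamma\sum\rho_t$ over the epoch is at least $1/2$.

All estimates come from the Laplace mechanism of Lemma 8.

**Theorem 4 (Private aggregation).** For convex losses $f_t:\mathcal K\to[0,1]$, the sequence $p_1,\dots,p_T$ published by `PAA` is $\epsilon$-DP. Even if each $f_t$ is chosen after seeing $p_t$,

$$\sum_{t\le T}\mathrm{mix}(p_t,f_t)-\min_{u\in\mathcal K}\sum_{t\le T}f_t(u)\ \le\ A:=\frac{Cd^3L^8}{\epsilon}$$

holds with probability at least $1-1/T$, and also in expectation. Here $C$ is a sufficiently large absolute constant.

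The total number of epochs can be large, so composition over all of them would be useless. The proof shows that every completed epoch beats exponential weights at rate $\gamma$ by $c_0/\gamma$. After $m$ epochs the regret of the phase is nonpositive, so its data can be discarded at no cost. Each loss then influences at most $mN$ samples.

### 6.3 Performance Guarantees

**Theorem 5.** For every class $\mathcal F$, Algorithm 1 is $\epsilon$-DP. With $n=\lceil T/A\rceil$, its clean regret against every admissible adversary is at most

$$601\,A\,\big(V_n+n^{1/k}\big)+3\,T\alpha^{1-1/k}.$$

**Corollary 6 (Characterization).** Let $\mathcal F$ be nondegenerate with constant $\Delta_0$, and let $B=\lceil1/\epsilon\rceil\le T$. Put

$$\mathcal R^\circ=B\,V_{\lfloor T/B\rfloor}+T\alpha^{1-1/k}.$$

Then, with absolute implied constants,

$$\Omega\Big(\frac{\Delta_0}{d^2}\Big)\,\mathcal R^\circ\ \le\ \mathcal R^{\rm minimax}_{\epsilon,\alpha,k}\ \le\ O\Big(\frac{d^3L^8}{\Delta_0}\Big)\,\mathcal R^\circ .$$

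**Remark (Dependence on $d$).** Theorem 5 requires $A=\Omega(d/\epsilon)$. On the unit ball, take $k=\infty$ and the losses $\ell_v(\theta)=(1-\langle v,\theta\rangle)/2$ for unit vectors $v$, together with zero. Then $V_n=O(\sqrt n)$. Repeat $\ell_v$ for $T=\lfloor d/(16\epsilon)\rfloor$ rounds with $v$ uniformly random. Group privacy against the zero sequence and the spherical cap bound give $\Pr[\langle v,\theta_t\rangle\ge1/2]\le e^{\epsilon T-d/8}\le e^{-d/16}$. The regret is therefore $\Omega(T)$.

In two standard settings the substitution is explicit.

**Corollary 7.**

(a) Suppose only that each $e^{-\lambda\ell_t}$ is concave and not identically zero, where $\lambda>0$. The losses may be unbounded or infinite, and no moment condition is imposed. There is an $\epsilon$-DP learner, which does not know $\alpha$, with clean regret $O\big((A+\alpha T)\log(dT)/\lambda\big)$. This includes portfolio selection with arbitrary returns.

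(b) Suppose $-\log q_\theta(y\mid\xi)$ is convex in $\theta$ and lies in $[0,H]$, where $H\ge1$. There is an $\epsilon$-DP sequence $p_t$ whose forecasts $\int q_\theta(\cdot\mid\xi_t)\,dp_t(\theta)$ have expected log-loss regret at most $HA$ on uncontaminated data. For logistic regression with $\|\theta\|\le R$ and $\|\xi\|\le1$, one can take $H=R+1$.

## 7 Conclusion

Against adaptive adversaries, the non-private regret of a nondegenerate convex problem determines its private and robust regret up to $\mathrm{poly}(d,\log T)$. Three questions remain. The best value of $A$ lies between $d/\epsilon$ and $\tilde O(d^3/\epsilon)$. The substitution in Lemma 2 need not be efficiently computable. Finally, we do not know whether the same formula holds under bandit feedback.

## A Useful Lemmas

In Algorithm 3, $f_t$ takes values in $[0,1]$ on the unit ball. Hence $\|g_t\|\le1$ and $0\le\rho_t\le2$. Form the vector

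$$a_t=(g_t^0/M_0,\dots,g^L_t/M_L,\ \rho_t/2).$$

When a dyadic interval of rounds ends, release the sum of $a_t$ over it, with independent Laplace noise of scale $8L^2\sqrt d/\epsilon$ in each coordinate. Estimate any interval sum through its canonical dyadic decomposition. This is the mechanism of [DNPR10, CSS11].

**Lemma 8 (Tree mechanism).** With probability at least $1-1/(2T)$, all $\hat S^j(I)$ are accurate and all estimates of $\sum_{t\in I}\rho_t$ have error at most $2\zeta$.

*Proof.* There are at most $4LdT$ noise variables. Each exceeds $4L$ times its scale in absolute value with probability $e^{-4L}$, and $4LdTe^{-4L}\le1/(2T)$. An interval has at most $2L$ dyadic pieces. So each group of at most $d$ coordinates has Euclidean error at most $\sqrt d\cdot2L\cdot4L\cdot8L^2\sqrt d/\epsilon=\zeta$. Finally, $\zeta M_j=\kappa h_j$. ∎

We use the following facts from [LV07, Section 5]. Marginals of log-concave laws are log-concave. A log-concave real variable with mean $0$ and variance $1$ has density at most $1$, and is nonnegative with probability at least $1/e$. An isotropic log-concave $X\in\mathbb R^q$ satisfies $\Pr[\|X\|>t\sqrt q]\le e^{1-t}$.

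**Lemma 9 (Rounding).** Let $\mu$ be a log-concave density on $\mathcal K$, and let $C_0$ be a sufficiently large integer. With probability at least $1-1/(2T^2)$, the coordinates $x=20\hat\Sigma^{-1/2}(\theta-\hat c)$ satisfy:

(a) $\|\mathbb E_\mu x\|\le10^{-6}$.

(b) Every halfspace that meets the unit ball has $\mu$-mass at least $1/4$. In particular, the unit ball lies in $\mathcal K$.

(c) $\mathbb E_\mu e^{|\langle v,x\rangle|/100}\le2$ for every unit vector $v$.

*Proof.* The claims are affine invariant, so let $X\sim\mu$ be isotropic. Put $Y=(1,X)\mathbf 1\{\|X\|\le C'L\sqrt d\}$ for a large constant $C'$. By the tail bound, $\mathbb EYY^\top$ is within $10^{-9}$ of the identity in operator norm.

By the matrix Chernoff bound [Tro12], $N=O(C'^2dL^3)$ samples estimate this matrix within $10^{-9}$, except with probability $1/(4T^2)$. Some sample is truncated with probability at most $Ne^{1-C'L}\le1/(4T^2)$. Outside these events, $\|\hat c\|\le10^{-8}$ and $\frac12I\preceq\hat\Sigma\preceq2I$. This gives (a).

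The unit ball of the $x$-coordinates lies within distance $0.08$ of the mean of $X$. A halfspace meeting it therefore has mass at least $1/e-0.08>1/4$. This gives (b).

The variable $\langle v,x\rangle$ has standard deviation below $29$ and mean at most $1$ in absolute value. The tail bound with $q=1$ gives $\mathbb Ee^{|\langle v,x\rangle|/100}\le e^{0.3}/(1-0.29)<2$. This gives (c). ∎

## B Proofs of Section 4

**Proof of Theorem 1.**

*Step 1: the privacy term.* Let each outlier equal the clean loss, so that contamination has no effect. Fix an $\epsilon$-DP learner. Divide the rounds into $n=\lfloor T/B\rfloor$ blocks of length $B$, and use zero losses in any remaining rounds.

For each fixed sequence $\ell^1,\dots,\ell^n\in\mathcal F$, we define an adversary recursively. Let round $t$ lie in block $i$, and suppose the adversary has been defined before round $t$. Consider two laws of $\theta_t$:

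- $Q_t$ is its law against this adversary.
- $P_t$ is its law when this adversary is used in blocks $1,\dots,i-1$ and zero losses are used afterwards.

Once the adversary's coins are fixed, the two strategies differ in at most $B-1$ rounds before $t$. Since $\epsilon(B-1)\le1$, group privacy gives $P_t\le eQ_t$. In round $t$, let the adversary play $\ell^i$ with probability

$$\frac1e\,\frac{dP_t}{dQ_t}(\theta_t)\in[0,1],$$

and play $0$ otherwise. The learner's expected loss in that round is $e^{-1}\int\ell^i\,dP_t$. The expected loss of a fixed $u$ is $e^{-1}\ell^i(u)$.

Let $\bar\theta_i$ be the average of the means of $P_t$ over block $i$. Take $u$ to minimize $\sum_i\ell^i$ and apply Jensen's inequality. The private learner's regret against this adversary is at least

$$\frac Be\Big[\sum_i\ell^i(\bar\theta_i)-\min_u\sum_i\ell^i(u)\Big]. \tag{2}$$

The point $\bar\theta_i$ depends only on $\ell^1,\dots,\ell^{i-1}$. These points therefore define a deterministic learner for the $n$-round game. For each $\delta>0$, the definition of $V_n$ gives an admissible random sequence $\ell^1,\dots,\ell^n$ on which the bracket in (2) has expectation at least $V_n-\delta$.

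Draw this sequence in advance and run the corresponding adversary. It uses each $\ell^i$ at most $B$ times, so it is admissible for horizon $T$. Letting $\delta\to0$ proves the first bound.

*Step 2: the contamination term.* Put $M=\alpha^{-1/k}$ and suppose $\Delta=\Delta(M)>0$. The compact convex sets $\{\ell\le\Delta/2\}$, for $\ell\in\mathcal F_M$, have empty intersection. By Helly's theorem, there are $q\le d+1$ losses $f_1,\dots,f_q\in\mathcal F_M$ with $\max_if_i>\Delta/2$ everywhere.

In instance $i$, the rounds are independent:

- The clean loss is $f_i$ with probability $\alpha/q$, and $0$ otherwise.
- The outlier is each $f_{i'}$, $i'\ne i$, with probability $(1-\alpha)/q$, and $0$ otherwise.

Each instance is admissible by the choice of $M$. In every instance, each of $f_1,\dots,f_q$ is observed with probability $\alpha(1-\alpha)/q$. So the law of $\theta_t$ does not depend on $i$. Since $\min f_i=0$, the regret in instance $i$ is $(\alpha/q)\sum_t\mathbb Ef_i(\theta_t)$. Its average over $i$ is at least $\alpha T\Delta/(2q^2)$.

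*Step 3: the last claim.* After seeing $\theta_1$, play a nearly worst loss in $\mathcal F_{n^{1/k}}$, and then play zeros. This is admissible for horizon $n$ and gives $V_n\ge\Delta(n^{1/k})$. ∎

## C Proofs of Section 5

**Proof of Lemma 2.** Each $\ell$ imposes a closed convex constraint on $\theta$. By compactness, it suffices to satisfy finitely many of them. By the minimax theorem, it then suffices to satisfy the inequality on average over $\ell\sim\nu$, for each finitely supported $\nu$ on $\mathcal F_M$. We may take $\theta(p)$ to be the feasible point of least norm.

Fix $\nu$ and put $b=1+\mathbb E_\nu\|\ell\|^k$. Let $\theta^*$ minimize $\mathbb E_\nu\ell$, and put $X_u=\ell(\theta^*)-\ell(u)$. Then $|X_u|\le M\le1/\eta$ and $\mathbb E_\nu X_u\le0$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$\eta\ell(\theta^*)-\mathrm{mix}(p,\eta\ell)=\log\int e^{\eta X_u}dp(u)\le\int(\eta X_u+\eta^2X_u^2)\,dp(u).$$

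It remains to prove that $\mathbb E_\nu[\eta X_u+\eta^2X_u^2]\le b/n$ for every $u$.

Suppose this fails at $u$, and put $v=\mathbb E_\nu X_u^2$. Then $\eta^2v>b/n$ and $|\mathbb E_\nu X_u|<\eta v$. Set

$$s=\frac1{12\eta},\qquad \pi=\frac{s^2}{nv}<\frac1b.$$

Consider the adversary that independently draws each loss from $\nu$ with probability $\pi$, and plays $0$ otherwise. It is admissible for horizon $n$. No learner has smaller expected loss against it than $\theta^*$ does. Comparing with the better of $\theta^*$ and $u$ gives

$$V_n\ge\mathbb E\Big(\sum_{t\le n}Y_t\Big)_+,\qquad Y_t=\ell_t(\theta^*)-\ell_t(u).$$

Let $Z=\sum_t(Y_t-\mathbb EY_t)$. The drift satisfies $n|\mathbb EY_1|\le\eta s^2=s/12$. Also,

$$\mathbb EZ^2\ge s^2(1-\eta^2M^2)\ge s^2/2\ge4M^2,$$

$$\mathbb EZ^4\le3(\mathbb EZ^2)^2+4M^2\,\mathbb EZ^2\le4(\mathbb EZ^2)^2 .$$

Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. Hence $\mathbb EZ_+=\frac12\mathbb E|Z|\ge s/6$, and

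$$V_n\ge\frac s6-\frac s{12}=\frac{150}{144}(V_n+M).$$

This is a contradiction. ∎

## D Proofs of Section 6

**Proof of Lemma 3.** If $\tau_{j+1}>\tau_j$, then the level-$j$ test did not fire in round $\tau_{j+1}$. So in all cases

$$\|\hat S^j((\tau_j,\tau_{j+1}])\|\le h_j. \tag{3}$$

Hence $\|z_t\|\le h\sum_j(j+1)2^{-j}\le4h$.

Now assume accuracy, and consider the rounds played so far. The resets of $\tau_j$ divide them into *level-$j$ blocks*, where a nonempty unfinished block also counts. These partitions are nested. Let $b_j$ be the number of level-$j$ blocks, and let $E_j$ be the sum of $\|S^j(I)\|^2$ over them. By (1), $M_0\ge1$. Thus $b_0=1$ and $E_0=\|S\|^2$.

*Step 1: block sizes.* Let $I$ be an initial segment of a level-$j$ block. The test did not fire before the last round of $I$, so

$$\|S^j(I)\|\le h_j+\kappa h_j+M_j\le2h_j. \tag{4}$$

A block ended by its own test has $\|S^j(I)\|\ge h_j/2$. At $j=0$, these are the two claims about $\|S\|$.

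Any level-$j$ block not ended by its own test is the last one in its parent block. Hence $b_j\le b_{j-1}+4E_j/h_j^2$ for $j\ge1$. Put $U=\sum_{j=1}^Lh_j^2b_j$. Summing gives $U\le\frac14(h^2+U)+4\sum_{j\ge1}E_j$, so

$$U\le\frac{h^2}3+\frac{16}3\sum_{j=1}^LE_j. \tag{5}$$

*Step 2: truncation errors.* Put $Q=(\zeta/\kappa)\sum_t\|g_t\|^2$. We have $\|g_t-g_t^j\|\le\|g_t\|^2/M_j$ and $\|g_t^j-g_t^{j+1}\|\le\|g_t-g_t^{j+1}\|$. Therefore

$$h_j\sum_t\|g_t-g^j_t\|\le Q,\qquad h_j\sum_t\|g^j_t-g_t^{j+1}\|\le2Q. \tag{6}$$

*Step 3: one level.* Fix $j<L$. Let $I$ range over the level-$(j+1)$ blocks, and let $I^-$ be the part of the parent of $I$ that precedes $I$. Define

$$G_j=\sum_I\Big\langle\hat S^j(I^-),\sum_{t\in I}g_t\Big\rangle,\qquad\text{so that}\qquad\sum_t\langle z_t,g_t\rangle=\sum_{j<L}(j+1)G_j .$$

By (4), $\|S^j(I)\|\le4h_j$ and $\|S^{j+1}(I)\|\le h_j$. In $G_j$, first replace $g_t$ by $g_t^j$, using (3) and (6). Then replace $\hat S^j$ by $S^j$, using accuracy. This gives

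$$G_j\ge\sum_I\langle S^j(I^-),S^j(I)\rangle-Q-4\kappa h_j^2b_{j+1}.$$

Expanding the square within each parent shows that the sum on the right equals $\frac12E_j-\frac12\sum_I\|S^j(I)\|^2$. By (6),

$$\sum_I\|S^j(I)\|^2\le E_{j+1}+5h_j\sum_t\|g_t^j-g_t^{j+1}\|\le E_{j+1}+10Q.$$

Thus $G_j\ge\frac12(E_j-E_{j+1})-6Q-16\kappa h_{j+1}^2b_{j+1}$.

*Step 4: summing the levels.* Since $16\kappa L=1/25$,

$$\sum_t\langle z_t,g_t\rangle\ge\frac12\sum_{j<L}E_j-\frac L2E_L-6L^2Q-\frac U{25}.$$

By (5), the right side is at least $\frac12E_0-LE_L-6L^2Q-h^2/75$. By (4), $LE_L\le4LT4^{-L}h^2\le h^2/256$. Finally, $6L^2Q=\sigma\sum_t\|g_t\|^2$ and $1/75+1/256<1/32$. ∎

**Proof of Theorem 4.**

*Step 1: privacy.* Consider the transcript of all sampled points and all noisy dyadic sums. The outputs, coordinates and epoch boundaries are determined by the part of the transcript that precedes them. Fix a transcript and two strategies that differ only in round $t$. Along this transcript, they give the same $f_s$ and $a_s$ for every $s\ne t$.

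The density of the transcript is a product of conditional densities. Only two kinds of factor differ between the strategies:

- At most $L$ dyadic sums contain $a_t$, and each changes by at most $4L\sqrt d$ in $\ell_1$ norm. Together they contribute a ratio of at most $e^{\epsilon/2}$.
- At most $mN$ samples depend on $f_t$, and each density changes by a factor of at most $e^{2\gamma}$. By (1), together they contribute at most $e^{\epsilon/2}$.

So the transcript, and hence the output, is $\epsilon$-DP.

There are at most $T$ epochs, and each $\mu$ is log-concave. With probability at least $1-1/T$, the conclusion of Lemma 8 holds and that of Lemma 9 holds in every epoch. Assume this from now on.

*Step 2: mix loss in an epoch.* Fix an epoch, finished or not. With sums taken over its rounds, put

$$s=\gamma\sum_tg_t,\qquad \rho=\gamma\sum_t\rho_t,\qquad D=\gamma\sum_tD_t.$$

By Lemma 3, $\|s\|\le2\beta$. Both $2\gamma\zeta$ and $2\gamma$ are at most $1/8$, so the stopping rule gives $\rho\le1$. A finished epoch satisfies

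$$\|s\|\ge\beta/2\quad\text{or}\quad\rho\ge1/4. \tag{7}$$

Each $D_t$ is convex and nonnegative, with $D_t(0)=0$. Hence $D_t(w_t\pm re_i)\le2r\rho_t$, and

$$\begin{aligned}\mathrm{mix}(p_t,f_t)&\le f_t(0)-\langle g_t,w_t\rangle+2r\rho_t-\log\Big(\frac1d\sum_i\cosh(rg_{t,i})\Big)\\&\le f_t(0)-\langle g_t,w_t\rangle+2r\rho_t-\frac{r^2\|g_t\|^2}{4d}.\end{aligned}$$

Sum over the epoch and apply Lemma 3 with $w_t=rz_t/(4h)$. By (1), $r\sigma/(4h)\le r^2/(4d)$, so the terms in $\|g_t\|^2$ have a nonpositive total. Therefore

$$\gamma\sum_t\mathrm{mix}(p_t,f_t)\le\gamma\sum_tf_t(0)-\frac{r\|s\|^2}{8\beta}+\frac{r\beta}{128}+2r\rho. \tag{8}$$

*Step 3: the potential in an epoch.* Let

$$W=-\frac1\gamma\log\mathbb E_{u\sim\mathrm{Unif}(\mathcal K)}e^{-\gamma\Lambda(u)}.$$

With $y=\langle s,x\rangle$, its increase $\delta W$ over the epoch satisfies

$$\gamma\,\delta W=\gamma\sum_tf_t(0)-\log\mathbb E_\mu e^{y-D}. \tag{9}$$

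For $0\le a\le1$ and $z\ge0$, the power series gives $e^{az}-1-az\le a^2(e^z-1)$. Taking $a=100\|s\|$ and using Lemma 9(a) and (c),

$$\mathbb E_\mu e^y\le1+10^{-6}\|s\|+10^4\|s\|^2 .$$

By Lemma 9(c) and Markov's inequality, the set $G=\{|y|\le\log2\}$ has mass at least $15/16$. We claim that

$$\int_G\min\{D,1\}\,d\mu\ge\rho/16. \tag{10}$$

If $\mu(G\cap\{D>1\})\ge1/16$, this follows from $\rho\le1$. Otherwise $G'=G\cap\{D\le1\}$ has mass at least $7/8$.

In that case, note that each $D_t$ equals $\rho_t$ at a point of the unit ball. Separate this point from the convex set $\{D_t<\rho_t\}$ by a hyperplane. Lemma 9(b) then gives $\mu(D_t\ge\rho_t)\ge1/4$. Hence $\int_{G'}D_t\,d\mu\ge\rho_t/8$, and summing over $t$ proves (10).

Now $e^{-D}\le1-\frac12\min\{D,1\}$ everywhere, and $e^y\ge1/2$ on $G$. Using (10) and $\log a\le a-1$,

$$\log\mathbb E_\mu e^{y-D}\le10^{-6}\|s\|+10^4\|s\|^2-\rho/64. \tag{11}$$

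*Step 4: every finished epoch gains.* Our constants satisfy $10^4\le r/(32\beta)$, $10^{-6}\|s\|\le r\beta/256$ and $2r=1/128$. Combining (8), (9) and (11),

$$\gamma\Big(\sum_t\mathrm{mix}(p_t,f_t)-\delta W\Big)\le c_0-8c_0\frac{\|s\|^2}{\beta^2}-\frac\rho{128}.$$

The right side is always at most $c_0$. By (7), it is at most $-c_0$ for a finished epoch.

*Step 5: phases.* Each phase starts with $W=0$. For $u\in\mathcal K$, the set $(1-1/T)u+\mathcal K/T$ has relative volume $T^{-d}$. By convexity, $\Lambda\le\Lambda(u)+1$ on this set. Since $\gamma\le1$,

$$W\le\min_u\Lambda(u)+\frac{d\log T+1}\gamma .$$

By Step 4, a finished phase has regret at most $(d\log T+1-mc_0)/\gamma\le0$ against every $u$. The last phase has at most one unfinished epoch, so its regret is at most

$$\frac{d\log T+1+c_0}\gamma=O\Big(\frac{d^3L^8}\epsilon\Big).$$

Adding the phases proves the high-probability bound. The regret never exceeds $T$, so the failure event adds at most $1$ to its expectation. ∎

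**Proof of Theorem 5.** The input $f_t$ is convex, takes values in $[0,1]$, and depends only on $\tilde\ell_t$. The decision $\theta_t$ is a fixed function of $p_t$. So privacy follows from Theorem 4.

The choice of $M$ gives $\mathbb E\sum_t\|\bar\ell_t\|^k\le T+\alpha TM^k\le2T$. By Lemma 2 and Theorem 4, the expected regret on the losses $\bar\ell_t$ is at most

$$\frac1\eta\Big(A+\frac{3T}n\Big)\le\frac{4A}\eta\le600A\,(V_n+n^{1/k}).$$

For every $u$, replacing $\bar\ell_t$ by $\ell_t$ increases the regret in round $t$ by at most

$$\|\ell_t\|\,\mathbf 1\{\|\ell_t\|>M\}+2M\cdot\mathbf 1\{\text{round }t\text{ is contaminated}\}.$$

The first terms vanish if $k=\infty$. Otherwise their expected sum is at most $TM^{1-k}\le An^{1/k}+T\alpha^{1-1/k}$. The second terms have expected sum $2\alpha TM\le2T\alpha^{1-1/k}$. Adding the three bounds proves the theorem. ∎

**Proof of Corollary 6.** The lower bound follows from Theorem 1 and $\Delta(\alpha^{-1/k})\ge\Delta_0\alpha^{-1/k}$. For the upper bound, Theorem 1 gives $n^{1/k}\le V_n/\Delta_0$. Since $A\ge2B$ and $T\ge B$, we have $n=\lceil T/A\rceil\le\lfloor T/B\rfloor$. Apply Theorem 5 and the monotonicity of $V_n$. ∎

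**Proof of Corollary 7.** For $H\ge1$, Jensen's inequality gives

$$\mathrm{mix}(p,Hf)\le H\,\mathrm{mix}(p,f). \tag{12}$$

Part (b) follows by running `PAA` on the losses $-H^{-1}\log q_\theta(y_t\mid\xi_t)$.

For (a), let $c$ be the centroid of $\mathcal K$, and put

$$\mathcal K'=(1-1/T)\mathcal K+c/T,\qquad H=\log((d+1)T).$$

The centroid satisfies $c+(c-u)/d\in\mathcal K$ for every $u\in\mathcal K$. So any nonnegative concave $F$ has $F(c)\ge\sup F/(d+1)$, and therefore $F\ge e^{-H}\sup F$ on $\mathcal K'$. Taking $F=e^{-\lambda\ell}$ shows that $\lambda(\ell-\inf\ell)/H$ is convex and takes values in $[0,1]$ on $\mathcal K'$.

Run `PAA` on $\mathcal K'$ with these rescaled observations, replacing by zero any observation that is not of the assumed form. Play the mean of $p_t$. By concavity of $F$, (12) and Theorem 4, the expected regret on the resulting losses is at most $HA/\lambda$.

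Each contaminated round changes the regret over $\mathcal K'$ by at most $2H/\lambda$. Moving the comparator from $\mathcal K$ to $\mathcal K'$ costs at most $-T\log(1-1/T)/\lambda\le2/\lambda$. The clean regret is therefore at most $(HA+2\alpha TH+2)/\lambda$. ∎
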